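# The Shape of the Feasible Set in Stochastic $L^\natural$-convex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the number of noisy evaluations needed to minimize an $L^\natural$-convex function with high confidence depends on the feasible set. The answer is the value of a clustering problem. The feasible set defines a metric on the coordinates; let $\mathrm{med}_k$ be its optimal $k$-median cost, and put $\kappa=\min_k(k+\mathrm{med}_k^{2/3})$. As $\delta\to0$, the complexity is at most $\kappa^2\sigma^2\epsilon^{-2}\log(1/\delta)$ on every $L^\natural$-convex set, up to factors polylogarithmic in the dimension and the side lengths. A lower bound of the same order, up to such factors, holds on every set of bounded asymmetry. For multimodular functions on $\{1,\dots,N\}^d$, the coefficient $\kappa^2$ has order $\min\{d^{8/5}N^{4/5},d^2\}$. For fixed $N$ they are therefore polynomially harder than $L^\natural$-convex functions on the same grid, although a linear change of variables identifies the two notions of convexity.

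## 1 Introduction

Zhang, Zheng & Lavaei (2021) study the minimization of an $L^\natural$-convex function on the box $\{1,\dots,N\}^d$ from noisy values. They measure the difficulty by the coefficient of $\epsilon^{-2}\log(1/\delta)$ in the number of evaluations, where $\epsilon$ is the precision and the failing probability $\delta$ is small. They place this coefficient between $d$ and $\min\{d^2N^2,C^d\}$.

Their applications, however, concern *multimodular* functions. A multimodular function of $x$ is an $L^\natural$-convex function of the partial sums $y_i=x_1+\dots+x_i$, and the partial sums range over a set of lattice paths. This set has the same dimension and cardinality as the box. Is it equally hard? More generally, which property of an $L^\natural$-convex feasible set decides the complexity? To our knowledge, this has not been studied.

Our first contribution is an algorithm for arbitrary feasible sets. Define the distance between coordinates $i$ and $j$ as the length of the range of $x_i-x_j$. The cost of the algorithm is governed by how well a few coordinates represent all the others in this distance. The analysis rests on an inequality for random $L^\natural$-convex functions, which we prove using electrical flows and a multiscale Gaussian perturbation.

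Our second contribution is a matching lower bound for sets of bounded asymmetry. We hide a minimizer inside a quadratic function by means of isotonic regression, and embed the result into well-separated groups of coordinates. Table 1 lists three cases. The previous lower bound was of order $d$. The best previous polynomial upper bound, which follows from recent work on convex bandits, is of order $d^2$ up to logarithms for bounded objectives (Appendix A).

Table 1: The coefficient of $\sigma^2\epsilon^{-2}\log(1/\delta)$. Each entry is both an upper and a lower bound, up to factors polylogarithmic in $dN$.

| Feasible set | Coefficient |
|---|---|
| Box of side $N$ | $\min\{d^{4/3}N^{4/3},\,d^2\}$ |
| Heights on a planar grid, with steps at most $N$ | $\min\{d^{3/2}N,\,d^2\}$ |
| Paths (multimodular functions on the box) | $\min\{d^{8/5}N^{4/5},\,d^2\}$ |

### 1.1 Notation

We write $[N]=\{1,\dots,N\}$, $V=\{0,1,\dots,d\}$ and $n=d+1$. A vector $x\in\mathbb R^d$ has the additional coordinate $x_0=0$, and $x_{ij}:=x_i-x_j$. The Euclidean norm is $|\cdot|$, the $L^q$ norm of a random variable is $\|\cdot\|_q$, and the distance from a number to $\mathbb Z$ is $\|\cdot\|_{\mathbb T}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

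## 2 Problem Formulation

We consider the problem $\min_{x\in\mathcal X}f(x)$ under two assumptions.

**Assumption 1.** The feasible set is a known finite $L^\natural$-convex set, that is,
$$\mathcal X=\{x\in\mathbb Z^d:\ x_{ij}\le c(i,j)\ \ \forall i,j\in V\}$$
for some integers $c(i,j)$. Its convex hull $\bar{\mathcal X}$ has dimension $d$. The function $f$ is $L^\natural$-convex on $\mathcal X$.

**Assumption 2.** An evaluation at $x$ returns $f(x)$ plus independent centered sub-Gaussian noise with known parameter $\sigma^2$.

*Remark* 1. Full dimension is no restriction, since coordinates with a constant difference can be merged. We assume no bound on $f$ or on its Lipschitz constant.

**Definition 1.** An algorithm is $(\epsilon,\delta)$-PAC if, on every instance, its output $\hat x$ satisfies $\mathbb P[f(\hat x)-\min f\ge\epsilon]\le\delta$. The **complexity** $T(\epsilon,\delta,\mathcal X)$ is the infimum, over such algorithms, of the worst-case expected number of evaluations. Throughout, $\delta\le1/16$.

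**Definition 2.** The **width metric** on $V$ and the **median index** of $\mathcal X$ are
$$\gamma(i,j):=\max_{x\in\mathcal X}x_{ij}-\min_{x\in\mathcal X}x_{ij},\qquad \kappa:=\min_{\emptyset\ne A\subseteq V}\Big[\,|A|+\Big(\sum_{i\in V}\gamma(i,A)\Big)^{2/3}\Big].$$
We write $\Gamma:=\max\gamma$. We fix an optimal set $A$, call its elements *anchors*, and put $k:=|A|$.

**Definition 3.** The set $\mathcal X$ is **$b$-balanced** if there is a point $p$ such that $p+v\in\bar{\mathcal X}$ whenever $|v_{ij}|\le\gamma(i,j)/b$ for all $i,j$.

Every centrally symmetric feasible set is $2$-balanced.

## 3 Verification-based Algorithms

Our algorithm fits a model of the objective, at a cost independent of $\delta$, and then tests the minimizer of that model. The main issue is where to sample during the test.

### 3.1 Reduction to an inequality for random functions

By duality, a good sampling distribution exists unless a random function can stay close to the model at each fixed point while having a much lower minimum. The next theorem limits this possibility. Here $\tilde f$ denotes the Lovász extension.

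**Theorem 1.** *Let $f$ be $L^\natural$-convex on $\mathcal X$. On a finite probability space, let $g$ be a random $L^\natural$-convex function on $\mathcal X$, and let $X$ be a random point of $\bar{\mathcal X}$. Suppose that $\|u\|_\infty\le6\sqrt k\,\|u\|_2$ for every affine function $u$ of $(X_{ij})_{i,j\in A}$. Then*
$$\tilde f(\mathbb EX)-\mathbb E\,\tilde g(X)\le C\kappa\log^{22}(2d\Gamma)\cdot\max_{x\in\mathcal X}\|g(x)-f(x)\|_2 .$$

The proof bounds $\tilde g(X)$ from below by a tangent plane at a randomly perturbed point. The perturbation smooths $g-f$, but it causes a loss proportional to the curvature of $f$. A small drift correlated with $X$ recovers this loss. Because the Hessian of a smoothed $L^\natural$-convex function is a graph Laplacian, the gain and the loss can be compared one pair of coordinates at a time. Each lattice point obtained by rounding the perturbed point depends on only about $\kappa$ of the random coefficients, so it reveals little about the drift.

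The hypothesis on $X$ can be arranged by shrinking outliers, which gives the following result.

**Theorem 2.** *Put $\bar\kappa:=C\kappa\log^{22}(2d\Gamma)$. Let $x^*$ minimize an $L^\natural$-convex function $f$, and let $\epsilon>0$. There is a distribution $\mu$ on $\mathcal X$ such that every $L^\natural$-convex $g$ with $g(x^*)-\min g\ge\epsilon$ satisfies $\|g-f\|_{L^2(\mu)}\ge\epsilon/\bar\kappa$.*

### 3.2 Algorithm and complexity analysis

---

**Algorithm 1** Fit and verify

**Input:** $\mathcal X,\sigma,\epsilon,\delta$.

1. Set $\epsilon_0\leftarrow\epsilon/\bar\kappa$ and $n_1\leftarrow100\sigma^2\epsilon_0^{-2}(|\mathcal X|+\log(2/\delta))$.
2. Evaluate every point $\lceil200\sigma^2\epsilon_0^{-2}\log(8|\mathcal X|)\rceil$ times. Let $f'$ be an $L^\natural$-convex function closest to the empirical means in the maximum norm.
3. Choose a minimizer $x'$ of $f'$, and the distribution $\mu$ that Theorem 2 gives for $(f',x')$.
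4. Evaluate each $x$ afresh $\lceil n_1\mu(x)\rceil$ times, obtaining means $\hat F(x)$.
5. If $\|\hat F-f'\|_{L^2(\mu)}<\epsilon_0/2$, return $x'$. Otherwise discard all samples and go to line 2.

---

**Theorem 3.** *Under Assumptions 1-2, Algorithm 1 is $(\epsilon,\delta)$-PAC, and*
$$T(\epsilon,\delta,\mathcal X)\le \frac{C\bar\kappa^2\sigma^2}{\epsilon^2}\Big[\log\frac1\delta+|\mathcal X|\log|\mathcal X|\Big]+C|\mathcal X| .$$

The terms independent of $\delta$ can be exponential in $d$. The theorem identifies the high-confidence complexity and makes no claim of practical efficiency. We have not optimized the power of the logarithm.

## 4 Lower Bounds

Raising the $s$ coordinates of a group cyclically, one at a time, produces $s$ distinct positions per unit of height. Groups at mutual distance $r$ can move independently over a range of order $r$. Each group then acts as one variable with about $sr$ levels. We show that $m$ variables with $\sqrt m$ levels already cost $m^2$.

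**Theorem 4.** *Suppose that Assumptions 1-2 hold and that $\mathcal X$ is $b$-balanced.*

*(i) If $V$ contains $m$ sets of size $s$ at mutual $\gamma$-distance at least $r$, and $s\lfloor r/2b\rfloor\ge\sqrt m$, then $T(\epsilon,\delta,\mathcal X)\ge c\,m^2\sigma^2\epsilon^{-2}\log(1/\delta)$.*

*(ii) In all cases, $T(\epsilon,\delta,\mathcal X)\ge c\,(d/b)^{4/3}\sigma^2\epsilon^{-2}\log(1/\delta)$.*

A facility-location argument shows that a large median index forces one of these two bounds to be large.

**Theorem 5.** *Under the same assumptions,*
$$T(\epsilon,\delta,\mathcal X)\ge\frac{c\,\kappa^2}{(b\log 2d)^4}\cdot\frac{\sigma^2}{\epsilon^2}\log\frac1\delta .$$

## 5 Examples

**Example 1 (multimodular functions).** In the partial sums, the box $[N]^d$ with $N\ge2$ becomes $\mathcal Y=\{y:y_i-y_{i-1}\in[N]\}$. This set is centrally symmetric, and $\gamma(i,j)=(N-1)|i-j|$. For $k\le d/2$, the $k$-median cost has order $d^2N/k$. Hence
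$$\kappa^2=\Theta\big(\min\{d^{8/5}N^{4/5},\,d^2\}\big).$$
Here the lower bound holds with no logarithmic loss: apply Theorem 4(i) to alternate intervals of length $s=4+\lceil C(d/N^2)^{1/5}\rceil$.

The staffing problem of Zhang, Zheng & Lavaei (2021) adds a capacity constraint. Suppose that it reads $y_d\le d+B$, where $B\ge\lambda d(N-1)$ for a fixed $\lambda\in(0,1]$. Then $\gamma(i,j)=\min\{(N-1)|i-j|,B\}$, and the path with increments $1+\lambda(N-1)/2$ shows that the set is $(2/\lambda)$-balanced. The answer is therefore unchanged.

**Example 2 (boxes and grids).** On $[N]^d$, all distances have order $N$, so $\kappa=\Theta(\min\{(dN)^{2/3},d\})$.

Next let $V$ be a cubic grid of fixed dimension $D$, and require neighboring coordinates to differ by at most $N$. Then $\gamma$ is $2N$ times the graph distance. For $k\le d/2$, the $k$-median cost has order $dN(d/k)^{1/D}$. Thus $\kappa=\Theta(\min\{(d^{D+1}N^D)^{2/(3D+2)},d\})$, with constants depending on $D$.

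**Example 3 (an unbalanced set).** The set $\{1\ge x_1\ge\dots\ge x_d\ge0\}$ has $\kappa^2=\Theta(d^{4/3})$. It has only $d+1$ points, so its coefficient is $O(d)$. The dependence on $b$ in Theorem 5 cannot be dropped.

## 6 Conclusions

On feasible sets of bounded asymmetry, a $k$-median problem on the coordinates determines the high-confidence complexity of stochastic $L^\natural$-convex minimization, up to logarithmic factors. Dimension and cardinality do not: on $\{0,1\}^d$, the exponent is $4/3$ for submodular functions and $8/5$ for multimodular functions. Strongly asymmetric sets, the logarithmic factors and an efficient implementation remain open.

# A Literature Review

The closest works are Zhang, Zheng & Lavaei (2020, 2021). They note that their algorithms extend to general $L^\natural$-convex sets, but state their bounds for boxes. For bounded submodular functions and expected error $\epsilon$, Ito (2019) proved bounds of order $d^2/\epsilon^2$ from below and $d^3/\epsilon^2$ from above. These do not determine the coefficient of $\log(1/\delta)$.

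For convex losses with values in $[0,1]$, Bakhtiari et al. (2026) obtained regret $d^{3/2}\sqrt T$ up to logarithms. He & Zhang (2026) showed that, for $\log(1/\delta)\ge d$ and long horizons, the minimax regret is $d\sqrt{T\log(1/\delta)}$ up to logarithms on *every* convex body. Applied to the Lovász extension, this gives the coefficient $d^2$ mentioned in Section 1. In the discrete problem, by contrast, the shape of the domain changes the exponent.

Theorem 2 constructs an exploratory distribution in the sense of Bubeck & Eldan (2018) and Lattimore (2020). The separation of fitting from verification follows Karnin (2016). Moving a random point slightly toward a candidate minimizer is the idea behind the kernel of Bubeck, Lee & Eldan (2017). Step 4 in Appendix C.1 uses the moment method of local nondeterminism (Berman, 1973). Step 7 is in the spirit of the revealment bounds of Schramm & Steif (2010).

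Bakhtiari, Lattimore & Szepesvári (2025) hid a minimizer in a quadratic function to obtain an information ratio of order $d^2$, up to logarithms, for convex functions. Lemma 6 is an $L^\natural$-convex counterpart of their construction. The radii in the proof of Theorem 5 are adapted from Mettu & Plaxton (2003).

# B Preliminaries

Identify $x\in\mathbb R^d$ with the line $(0,x)+\mathbb R\mathbf 1$ in $\mathbb R^V$. We use the following facts from Murota (2003, Chapters 5 and 7).

The $L^\natural$-convex sets become the nonempty sublattices of $\mathbb Z^V$ invariant under translation by $\pm\mathbf 1$. The $L^\natural$-convex functions become the submodular functions with the same invariance. The Lovász extension
$$\tilde f(y)=\int_0^1f(\lfloor y+t\mathbf 1\rfloor)\,dt$$
is convex on $\bar{\mathcal X}$ and affine on each *alcove*. An alcove is a simplex with vertices $x^l=x+e_{\pi(1)}+\dots+e_{\pi(l)}$, $l\in[n]$, where $x\in\mathbb Z^V$ and $\pi$ is an ordering of $V$. The set $\bar{\mathcal X}$ is a union of alcoves.

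The first lemma is the standard extension from a sublattice.

**Lemma 1.** *Let $f$ be $L^\natural$-convex on a finite $L^\natural$-convex set $\mathcal X'$, and let $\Lambda\ge\max f-\min f$. For $x\in\mathbb Z^V$, let $x^+$ be the least element of $\mathcal X'$ above $x$. Then $f(x^+)+\Lambda\sum_i(x_i^+-x_i)$ is an $L^\natural$-convex extension of $f$ to $\mathbb Z^V$, with $\ell_\infty$-Lipschitz constant at most $3n\Lambda$.*

*Proof.* The function $f(x)+\Lambda\sum_ix_i$ is submodular and nondecreasing on $\mathcal X'$. Since $(x\vee y)^+=x^+\vee y^+$ and $(x\wedge y)^+\le x^+\wedge y^+$, its composition with $x\mapsto x^+$ is submodular. This map is monotone and commutes with translation by $\mathbf 1$, so it is $1$-Lipschitz in $\ell_\infty$. The claims follow. $\square$

We quote two results.

**Lemma 2** (Awerbuch & Peleg (1990))**.** *For each $r>0$, an $n$-point metric space has a cover by sets of diameter at most $Cr\log n$ such that every ball of radius $r$ lies in one of the sets, and every point belongs to at most $C\log n$ of them.*

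**Lemma 3** (Schild, Rao & Srivastava (2018))**.** *Let $B$ be the edge-vertex incidence matrix of a connected graph on $n$ vertices, and let $D$ be a diagonal matrix of positive edge weights. Let $\Pi$ be the orthogonal projection onto the range of $D^{1/2}B$. Then the matrix $(|\Pi_{ee'}|)$ has spectral norm at most $C\log^2n$.*

Lemma 3 yields the drift used in Theorem 1.

**Lemma 4.** *For distinct points $\xi_1,\dots,\xi_n$ in a finite-dimensional normed space $E$, there are $J_1,\dots,J_n\in E^*$ such that*
$$\|J_{ij}\|_*\le\|\xi_{ij}\|,\qquad\langle J_{ij},\xi_{ij}\rangle\ge c\,\|\xi_{ij}\|^2/\log^4n\qquad\forall i,j.$$

*Proof.* Write $\rho_e=\|\xi_e\|$ for each oriented edge $e$ of the complete graph. Fix weights $w_e>0$ with $\sum w_e\rho_e^2=1$. Let $\eta$ be the maximum of $\sum w_e\langle J_e,\xi_e\rangle$ subject to $\|J_e\|_*\le\rho_e$ for all $e$. By the minimax theorem and continuity in $w$, it suffices to prove $\eta\ge c/\log^4n$.

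The Hahn-Banach theorem gives vectors $\varphi_e\in E$ with $B^\top\varphi=B^\top(w_e\xi_e)_e$ and $\sum\rho_e\|\varphi_e\|=\eta$. Put
$$w'_e=\|\varphi_e\|/\rho_e,\qquad D=\operatorname{diag}(w+w'),\qquad\psi_e=\varphi_e+w'_e\xi_e.$$
Then $B^\top\psi=B^\top DB\xi$, so $D^{1/2}B\xi=\Pi D^{-1/2}\psi$. Since $\|\psi_e\|\le2w'_e\rho_e$, taking norms gives
$$\sqrt{w_e}\,\rho_e\le2\sum_{e'}|\Pi_{ee'}|\sqrt{w'_{e'}}\,\rho_{e'}.$$
Square, sum over $e$, and use $\sum w'_e\rho_e^2=\eta$. Lemma 3 gives $1\le C\eta\log^4n$. $\square$

The last lemma is the leverage-bounding reweighting of Cohen et al. (2015).

**Lemma 5.** *For a random vector $Z$ of dimension at most $k$ on a finite probability space, there is a random $t\in[0,1]$ with $\mathbb P[t=1]\ge1/2$ and $t^2ZZ^\top\preceq2k\,\mathbb E[t^2ZZ^\top]$ everywhere.*

*Proof.* For $\eta>0$, maximize $\mathbb Et^2$ subject to $t^2Z^\top(\mathbb E[t^2ZZ^\top]+\eta I)^{-1}Z\le2k$ at every atom. Raising $t$ at one atom relaxes the other constraints, so the constraint is tight wherever $t<1$. Its left side has mean at most $k$, hence $\mathbb P[t<1]\le1/2$. Take a subsequential limit as $\eta\to0$. $\square$

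# C Proofs in Section 3

### C.1 Proof of Theorem 1

Put $h=g-f$. By scaling, assume $\|h(x)\|_2\le1$ for all $x$. Let $o(i)$ be an anchor nearest to $i$, and define
$$R_i=1+\gamma(i,o(i)),\qquad M=\sum_iR_i,\qquad K=k+M^{2/3}\le2\kappa,$$
$$L=\lceil C_0\log(2d\Gamma)\rceil,\qquad\alpha=L^{-10}K^{-1/2},\qquad\beta=L^{-20}K^{-1/2}.$$
In particular, $\beta M\le L^{-20}K$.

Call a quantity *polynomial* if its absolute value is at most $(2d\Gamma L)^C$, and *negligible* if it is at most $(2d\Gamma L)^Ce^{-cL}$, with $c,C$ independent of $C_0$. We take the absolute constant $C_0$ large enough that all negligible terms below are less than one. Atoms of the probability space are denoted by $\omega$.

**Step 1: normalization.** For an alcove in $\bar{\mathcal X}$, let $\ell_\varphi$ be the affine function agreeing with $\varphi$ at its vertices. On $\bar{\mathcal X}$ we have $\tilde g\ge\ell_g=\ell_f+\ell_h$, and the barycentric coordinates are at most $\Gamma$ in absolute value. Thus $\zeta:=\max_{\bar{\mathcal X}}|\ell_h|$ satisfies $\|\zeta\|_2\le n\Gamma$. Using an alcove containing $\mathbb E[wX]$, we obtain
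$$\tilde f(\mathbb E[wX])\le\mathbb E[w\,\tilde g(X)]+2n\Gamma\qquad\text{if }0\le w\le2,\ \mathbb Ew=1.\tag{1}$$

Now fix an alcove containing $\mathbb EX$, and subtract its $\ell_f$ from both $f$ and $g$. Then $f\ge0$, $\tilde f=0$ on this alcove, and $g\ge-\zeta$.

Halve all probabilities. For each vertex $x^l$ of the alcove, add an atom $(g,X)=(f,x^l)$ of mass $R_{\pi(l)}/2M$. This halves $\mathbb E\tilde g(X)$. It therefore suffices to prove $\mathbb E\tilde g(X)\ge-CL^{22}K$ on the new space. We may assume $\mathbb E\tilde g(X)\le0$, so that $\mathbb E|\tilde g(X)|\le2n\Gamma$.

Let $p=\mathbb EX$ and $\xi=X-p$. The barycentric coordinates of $p$ are the gaps between consecutive points $p_i$ on the circle $\mathbb R/\mathbb Z$. Hence
$$\|p_{ij}\|_{\mathbb T}\ge\min(R_i,R_j)/2M\qquad(i\ne j).\tag{2}$$

Let $U$ be the space of random variables that vanish on the added atoms and are affine in $(X_{ij})_{i,j\in A}$ on the original atoms. It has an orthonormal basis $(u_a)_{a\in I_U}$ with $|I_U|\le k$. By hypothesis, $\sum_au_a(\omega)^2\le81k$ for every $\omega$. With $P_U$ the orthogonal projection onto $U$, define
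$$\rho_1(i,j)=\|\xi_{ij}\|_1,\qquad\rho_U(i,j)=\|P_U\xi_{ij}\|_2,\qquad\rho=\rho_1+\rho_U.$$
Then $\rho\le2\gamma$ and $\rho\le10\sqrt k\,\rho_1$. The added atoms give $\rho_1(i,j)\ge1/2M$ for $i\ne j$.

We can write $\xi_{ij}=u+e$ with $u\in U$ and $|e|\le R_i+R_j$. Indeed, take $u=\xi_{o(i)o(j)}$ on the original atoms, and note that $|\xi_{ij}|\le1$ on the added ones. Consequently,
$$\|\xi_{ij}\|_2^2=\rho_U(i,j)^2+\mathbb E[(\xi_{ij}-P_U\xi_{ij})e]\le\rho(i,j)^2+\rho(i,j)(R_i+R_j).\tag{3}$$

**Step 2: polynomial bounds near $p$.** For $i\ne j$, apply (1) with $w=1+\frac12(\operatorname{sign}\xi_{ij}-\mathbb E\operatorname{sign}\xi_{ij})$. The point $y=\mathbb E[wX]$ has $y_{ij}=p_{ij}+\rho_1(i,j)/2$, and $\tilde f(y)$ is polynomial.

For uniform $t\in[0,1]$, the difference $\lfloor y+t\mathbf 1\rfloor_{ij}$ has mean $y_{ij}$ and is at most $y_{ij}+1$. It is therefore at least $p_{ij}+\rho_1(i,j)/4$ with probability at least $1/9M$. Since $f\ge0$, there is $x^{ij}\in\mathcal X$ such that $f(x^{ij})$ is polynomial and $(x^{ij})_{ij}\ge p_{ij}+\rho_1(i,j)/4$.

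Let $\mathcal X'=\{x\in\mathbb Z^V:x_{ij}\le(x^{ij})_{ij}\ \forall i\ne j\}\subseteq\mathcal X$. Its convex hull contains the open set
$$\mathcal O=\{y:\ |y_{ij}-p_{ij}|<\rho_1(i,j)/4\ \ \forall i\ne j\}.$$
Each $x\in\mathcal X'$ equals $\bigvee_i\bigwedge_{j\ne i}\hat x^{ij}$, where $\hat x^{ij}$ is the translate of $x^{ij}$ along $\mathbf 1$ whose $i$-th coordinate is $x_i$. Thus every nonnegative $L^\natural$-convex $\varphi$ satisfies $\varphi(x)\le\sum_{i\ne j}\varphi(x^{ij})$. Applying this to $f$ and to $g+\zeta$ shows that
$$\max_{\mathcal X'}f\quad\text{and}\quad\big\|\max_{\mathcal X'}|h|\big\|_2\quad\text{are polynomial.}\tag{4}$$

From now on, $f$ denotes the extension of $f|_{\mathcal X'}$ to $\mathbb Z^V$ from Lemma 1, and $h$ is set to zero outside $\mathcal X'$. Then $\tilde f$ has a polynomial Lipschitz constant. It vanishes near $p$, so it is nonnegative. We leave $g$ unchanged, and $\tilde g=\tilde f+\tilde h$ still holds on $\mathcal O$.

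Below we discard events of negligible probability, uniformly in $\omega$. By (4) and the Cauchy-Schwarz inequality, the resulting errors are negligible.

**Step 3: the perturbation.** Let $r_0$ be the largest power of two with $2r_0<\min_{i\ne j}\rho(i,j)$. Let $r_1$ be the smallest power of two with $r_1\ge\max\rho$. There are at most $L$ dyadic scales $r\in[r_0,r_1]$.

Lemma 2 gives covers $\mathcal S_r$ of $(V,\rho)$ with diameters at most $r$ and multiplicity at most $L$, such that each ball of radius $2r/L$ lies in a member. Put $\mathcal S_{2r_1}=\{V\}$. Normalize the functions
$$\min\{1,(L\rho(\cdot,V\setminus S)/r-1)_+\},\qquad S\in\mathcal S_r,$$
to a partition of unity $(\chi_S)$. Their sum before normalization is at least one, so $\sum_S|\chi_S(i)-\chi_S(j)|\le4L^2\rho(i,j)/r$.

Let $I_r$ index the nonzero vectors $\phi_a=r\chi_S\chi_{S'}$, where $a=(S,S')\in\mathcal S_r\times\mathcal S_{2r}$. These sum to $r\mathbf 1$, and at most $L^2$ of them are nonzero at any coordinate. For $a\in I_U$, put $\phi_a=\mathbb E[u_a\xi]$. Summing over all indices gives
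$$\sum_a(\phi_a)_{ij}^2\le37L^5\rho(i,j)^2.\tag{5}$$

Choose $i(S)\in S$ minimizing $R_i$. The interpolants $\sum_{S\in\mathcal S_r}v_{i(S)}\chi_S$ equal $v$ at scale $r_0$ and are constant at scale $2r_1$. Telescoping shows that every $v\in\mathbb R^V$ satisfies
$$v\equiv\sum_av[a]\phi_a\pmod{\mathbb R\mathbf 1},\qquad v[a]:=\frac{v_{i(S)}-v_{i(S')}}r\quad(a\in I_r),$$
with $v[a]:=0$ on $I_U$. Since $\rho(i(S),i(S'))\le3r$, inequality (3) gives
$$\mathbb E\,\xi[a]^2\le9+\frac6r\min_{i\in\operatorname{supp}\phi_a}R_i\qquad(a\in I_r).\tag{6}$$

Apply Lemma 4 in $L^1$ and subtract the mean. This gives a random vector $J$ with
$$\mathbb EJ=0,\qquad|J_{ij}|\le2\rho_1(i,j),\qquad\mathbb E[J_{ij}\xi_{ij}]\ge L^{-4}\rho_1(i,j)^2.\tag{7}$$
In particular, $|J[a]|\le6$.

Let $\mathbb P_\theta$ make the variables $z_a$ independent with laws $\mathcal N(\theta_a,1)$. Define
$$Y=p+\beta\sum_az_a\phi_a,\qquad\theta(\omega)_a=\alpha J(\omega)[a],\qquad\lambda_\omega=1+\alpha\sum_{a\in I_U}u_a(\omega)z_a.$$
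For each $\omega$ we have $\mathbb E_{\theta(\omega)}\lambda_\omega=1$. Gaussian tail bounds, (5) and $\rho\le10\sqrt k\rho_1$ show that $|\lambda_\omega-1|\le L^{-7}$ and $Y\in\mathcal O$ outside an event of negligible $\mathbb P_{\theta(\omega)}$-probability.

The vectors at scale $r_0$ are $r_0e_i$, so $Y$ has a density. The tangent inequality for $\tilde g$ now gives
$$\mathbb E\tilde g(X)\ge\mathcal I(f)+\mathcal I(h)-1,\tag{8}$$
where
$$\mathcal I(\varphi):=\mathbb E_\omega\mathbb E_{\theta(\omega)}\Big[\lambda_\omega\big(\tilde\varphi(Y)+\langle\nabla\tilde\varphi(Y),X-Y\rangle\big)\Big].$$

**Step 4: rounding reads few coefficients.** Fix $t\in[0,1]$ and consider the following procedure, which does not depend on $\omega$.

Read all $z_a$ with $a\in I_U$, and declare all coordinates active. Then visit the scales in decreasing order. Let $Y^{>r}$ be the part of $Y$ formed from $p$, $I_U$ and the scales above $r$. At scale $r$, deactivate each active $i$ with $\|Y_i^{>r}+t\|_{\mathbb T}>3r\beta\sqrt L$. Then read each $z_a$, $a\in I_r$, whose support contains an active coordinate. Abort before exceeding $H:=2L^4K$ reads.

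If $\max_a|z_a|\le\sqrt L$, then $|Y_i-Y_i^{>r}|\le2r\beta\sqrt L$. On this event, a procedure that has not aborted correctly determines
$$\lfloor Y+t\mathbf 1+v\rfloor\quad\text{for all }v\in[-\beta r_0,\beta r_0]^V.\tag{9}$$
On the same event, a coordinate that stays active at scale $r$ satisfies
$$\|Y_i+t\|_{\mathbb T}\le\eta_r:=5r\beta\sqrt L.\tag{10}$$

We claim that abortion has negligible probability under $\mathbb P_0$. Let $\mathcal E$ be the event that $\max|z_a|\le\sqrt L$ and $|Y_{ij}-p_{ij}|\le\beta L^4\rho(i,j)$ for all pairs. Its complement is negligible by (5).

Put $V_r=\{i:R_i>r/2L\}$. If $i\notin V_r$, then $\rho(i,o(i))\le r/L$. In that case $\phi_a(i)\ne0$ forces $o(i)\in S\cap S'$. Hence the coordinates outside $V_r$ cause at most $kL^2$ reads at scale $r$.

Let $Z$ count the coordinates in $V_r$ that satisfy (10). Fix distinct $i_1,\dots,i_L\in V_r$, and for $l\ge2$ put
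$$s_l=\min_{j<l}\rho(i_l,i_j),\qquad D_l=\min_{j<l}\|p_{i_li_j}\|_{\mathbb T}.$$
These coordinates can all satisfy (10) on $\mathcal E$ only if $D_l\le2\eta_r+\beta L^4s_l$ for every $l\ge2$. Assume this deterministic condition.

At the scale in $[s_l/2,s_l)$, the vectors $\phi_a$ that are nonzero at $i_l$ vanish at all earlier $i_j$. Thus, given the earlier $Y_{i_j}$, the variable $Y_{i_l}$ is Gaussian with standard deviation at least $\beta s_l/2L$. Its conditional probability of satisfying (10) is at most
$$\min\Big\{1,\ 2\eta_r\Big(1+\frac{2L}{\beta s_l}\Big)\Big\}\le\frac{10L^5\eta_r}{D_l}.$$
The last inequality is immediate if $D_l\le4\eta_r$, and otherwise follows from $\beta L^4s_l\ge D_l/2$.

By (2), the points $p_i$, $i\in V_r$, are $r/(4LM)$-separated on the circle. Summing a harmonic series around each earlier point gives $\sum_{i_l}1/D_l\le4L^3M/r$. Therefore
$$\mathbb E_0\big[Z(Z-1)\cdots(Z-L+1)\mathbf 1_{\mathcal E}\big]\le n(200L^{8.5}\beta M)^{L-1}\le n(K/e)^{L-1}.$$
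So $Z\le L+K$ outside a negligible event. The total number of reads is then at most $k+L^3(k+L+K)\le H$, which proves the claim.

**Step 5: the drift barely changes the curvature.** Let $\theta=s\theta(\omega)$ with $s\in[0,1]$. The likelihood ratio of the transcript under $\mathbb P_\theta$ relative to $\mathbb P_0$ is
$$\Lambda=\exp\sum_{a\text{ read}}(\theta_az_a-\theta_a^2/2),\qquad\text{where }\sum_{a\text{ read}}\theta_a^2\le36\alpha^2H=72L^{-16}.$$
The exponential martingale gives $\mathbb E_0\Lambda^2\le2$, and $|\Lambda-1|\le L^{-7}$ outside a negligible event. By Cauchy-Schwarz, negligible transcript events remain negligible under $\mathbb P_\theta$. The event $\max|z_a|>\sqrt L$ is also negligible under $\mathbb P_\theta$, because $|\theta_a|\le1$. Thus (9) holds outside a negligible event under both laws.

Define
$$\Phi(y)=\mathbb E_0\tilde f(y+Y-p),\qquad\Phi_\omega(y)=\mathbb E_0[\lambda_\omega\tilde f(y+Y-p)].$$
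The noise at scale $r_0$ makes both functions smooth, with polynomial third derivatives. Both are invariant along $\mathbf 1$, so either function $\Psi$ satisfies
$$u^\top\nabla^2\Psi\,v=\sum_{i<j}(-\partial_i\partial_j\Psi)\,u_{ij}v_{ij}.$$
Put $W(i,j)=-\partial_i\partial_j\Phi(p)$, which is nonnegative by submodularity, and put $\Delta=\alpha\beta J$. We claim that, for $\Psi\in\{\Phi,\Phi_\omega\}$ and $s\in[0,1]$,
$$\big|-\partial_i\partial_j\Psi(p+s\Delta)-W(i,j)\big|\le3L^{-7}W(i,j)+\text{negligible}.\tag{11}$$

To prove this, replace the derivatives by mixed differences with step $\tau\le\beta r_0$. The error is $\tau$ times a polynomial. For $\Phi_\omega$, the resulting expression is $\int_0^1\mathbb E_{s\theta(\omega)}[\lambda_\omega Q_t]\,dt$, where, with $y=Y+t\mathbf 1$,
$$Q_t=\tau^{-2}\big[f(\lfloor y+\tau e_i\rfloor)+f(\lfloor y+\tau e_j\rfloor)-f(\lfloor y\rfloor)-f(\lfloor y+\tau e_i+\tau e_j\rfloor)\big].$$
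For $\Phi$, omit $\lambda_\omega$. The variable $Q_t$ is nonnegative and at most $\tau^{-2}$ times a polynomial.

By (9), we may replace $Q_t$ by the value computed from the transcript. The transcript also determines $\lambda_\omega$, and $|\Lambda\lambda_\omega-1|\le3L^{-7}$ outside a negligible event. This proves the comparison for mixed differences, with additive error $\tau^{-2}\nu$ for a negligible $\nu$. Taking $\tau=\nu^{1/3}$ proves (11).

**Step 6: the term $\mathcal I(f)$.** Put $\mathcal W=\sum_{i<j}W(i,j)\rho(i,j)^2$. All inequalities in this step hold up to negligible terms.

Write $X-Y=\xi-(Y-p)$. The contribution of $\xi$ to $\mathcal I(f)$ is
$$\mathbb E_\omega\langle\nabla\Phi_\omega(p),\xi\rangle+\mathbb E_\omega\int_0^1\xi^\top\nabla^2\Phi_\omega(p+s\Delta)\Delta\,ds.$$
Since $\mathbb E_\omega[\lambda_\omega\xi]=\alpha\sum_{a\in I_U}z_a\phi_a$, Gaussian integration by parts shows that the first term equals $\alpha\beta\sum_{i<j}W\rho_U^2$. By (7) and (11), the second is at least $\alpha\beta(L^{-4}-6L^{-7})\sum_{i<j}W\rho_1^2$. Their sum is at least $L^6\beta^2\mathcal W/4$.

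Convexity gives $0\le\tilde f(Y)\le\langle\nabla\tilde f(Y),Y-p\rangle$. Hence the rest of $\mathcal I(f)$ is at least
$$-2\,\mathbb E_\omega\mathbb E_{\theta(\omega)}\langle\nabla\tilde f(Y),Y-p\rangle=-2\,\mathbb E_\omega\Big[\langle\nabla\Phi(p+\Delta),\Delta\rangle+\beta^2\sum_a\phi_a^\top\nabla^2\Phi(p+\Delta)\phi_a\Big].$$
Using $\mathbb E\Delta=0$, (5), (7) and (11), we bound this from below by $-4(4\alpha^2+37L^5)\beta^2\mathcal W$. For large $L$, the gain exceeds this loss. Thus $\mathcal I(f)\ge-1$.

**Step 7: the term $\mathcal I(h)$.** Fix $\omega$, and put $\theta=\theta(\omega)$ and $v_a=\xi[a]/\beta$. Then $X-Y\equiv\beta\sum_a(v_a-z_a)\phi_a$ modulo $\mathbb R\mathbf 1$. Gaussian integration by parts shows that the inner expectation in $\mathcal I(h)$ equals
$$\mathbb E_\theta\Big[\tilde h(Y)\Big(2\lambda_\omega-1+\lambda_\omega\sum_aG_a\Big)\Big],\qquad G_a:=(v_a-z_a)(z_a-\theta_a)+1.$$
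The $G_a$ are independent and centered, with variances at most $2v_a^2+3$.

Write $\tilde h(Y)=\int_0^1h(\lfloor Y+t\mathbf 1\rfloor)\,dt$. At negligible cost, replace the rounded point by the point $\hat x_t$ computed in Step 4, with any fixed choice upon abortion. Conditioning on the transcript then removes all unread $G_a$. Orthogonality of martingale increments gives
$$\mathbb E_\theta\Big(\sum_{a\text{ read}}G_a\Big)^2\le\sum_a(2v_a^2+3)\,\mathbb P_\theta[a\text{ is read}].$$

By Step 5, the probabilities on the right are at most twice their values under $\mathbb P_0$, up to negligible terms. The same comparison gives $\mathbb E_\omega\mathbb E_{\theta(\omega)}[(1+\lambda_\omega^2)h(\hat x_t)^2]\le C$, because $\hat x_t$ is independent of $\omega$ under $\mathbb P_0$. Cauchy-Schwarz therefore yields
$$\mathcal I(h)^2\le C+C\sum_a\pi_a\big(1+\beta^{-2}\mathbb E\,\xi[a]^2\big),\qquad\pi_a:=\int_0^1\mathbb P_0[a\text{ is read}]\,dt.$$

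We have $\sum_a\pi_a\le H$. For $a\in I_r$, integrating (10) over $t$ gives $\pi_a\le2\eta_r|\operatorname{supp}\phi_a|$, up to a negligible term. By (6),
$$\sum_a\pi_a\mathbb E\,\xi[a]^2\le9H+60\beta L^{3.5}M+1\le CH.$$
Hence $|\mathcal I(h)|\le C\beta^{-1}\sqrt H\le CL^{22}K$. Together with (8) and Step 6, this proves the theorem. $\square$

### C.2 Proof of Theorem 2

Take any finitely supported random $g$ with $g(x^*)-\min g\ge\epsilon$ everywhere, and put $v=\max_x\|g(x)-f(x)\|_2$. By the minimax theorem, it suffices to prove $v\ge\epsilon/\bar\kappa$.

Let $X$ minimize $g$. Let $Z$ list the differences of $X-x^*$ between one fixed anchor and the others, and take $t$ from Lemma 5. Define $(g',X')$ to be $(g,\,x^*+t(X-x^*))$ with probability $1/2$, and $(f,x^*)$ otherwise.

An affine function $u$ of the anchor differences of $X'$ equals $u_0+\langle w,tZ\rangle$ on the first half and $u_0$ on the second. Thus $|u_0|\le\sqrt2\|u\|_2$, and the $L^2$ norm of $\langle w,tZ\rangle$ on the original space is at most $2\sqrt2\|u\|_2$. Lemma 5 gives $\|u\|_\infty\le(\sqrt2+4\sqrt k)\|u\|_2$, so Theorem 1 applies.

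Convexity and $\mathbb Et\ge1/2$ give $\mathbb E\tilde g'(X')\le f(x^*)+v/2-\epsilon/4$. Also $\tilde f(\mathbb EX')\ge f(x^*)$. Hence $\epsilon/4-v/2\le C\kappa\log^{22}(2d\Gamma)\,v$, as required. $\square$

### C.3 Proof of Theorem 3

With probability at least $3/4$, all means in line 2 are within $\epsilon_0/10$ of $f$. In that case $\max|f'-f|\le\epsilon_0/5$.

A mean $e$ of $j$ noise variables satisfies $\mathbb E\exp(je^2/4\sigma^2)\le\sqrt2$. By independence and Markov's inequality, line 4 gives $\|\hat F-f\|_{L^2(\mu)}\le\epsilon_0/5$ with conditional probability at least $1-\delta/2$.

When both events occur, the round stops. The expected number of rounds is therefore at most two, which gives the bound on the cost.

If $f(x')-\min f\ge\epsilon$, then Theorem 2 gives $\|f-f'\|_{L^2(\mu)}\ge\epsilon_0$. Such a round stops only if the second event fails. The total failing probability is at most $2\cdot\delta/2=\delta$. $\square$

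# D Proofs in Section 4

### D.1 Proof of Theorem 4

**Lemma 6.** *Let $m\ge C$ and $q=\lceil\sqrt m\rceil$. On $\mathbb R^m$, let $f(x)=\frac12|x-\bar x\mathbf 1|^2$, where $\bar x$ is the mean coordinate. There are a random $\theta\in\{0,1/q,\dots,1\}^m$ and submodular functions $g_\theta$, invariant along $\mathbf 1$, such that*
$$g_\theta(\theta)\le-\tfrac18,\qquad\|g_\theta(x)-f(x)\|_2\le C/m\quad\text{whenever }\max_ix_i-\min_ix_i\le1.$$

*Proof.* Draw the $\theta_i$ independently with $\mathbb P[\theta_i\ge j/q]=\frac58-\frac{2j-1}{8q}$ for $j\in[q]$. Each endpoint has probability more than $3/8$. Condition on the event that at least $m/4$ coordinates equal each endpoint; for large $m$, it has probability at least $1/2$.

Let $y^\downarrow$ be the decreasing rearrangement of $y$. Let $P$ be the Euclidean projection onto the cone of nonincreasing vectors. We use standard properties of isotonic regression (Robertson, Wright & Dykstra, 1988, Chapter 1). The map $P$ preserves means and the coordinatewise order, and commutes with adding constants. The first entry of $Py$ is the largest average of an initial segment of $y$, and the last entry is the smallest average of a final segment. Define
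$$g_\theta(x)=f(x)-\tfrac12|Pv-\bar v\mathbf 1|^2,\qquad v=(1+1/m)\theta^\downarrow-(\theta-x)^\downarrow.$$
This function is invariant along $\mathbf 1$. Since $f(\theta)\ge m/16$, we have $g_\theta(\theta)=(1-(1+1/m)^2)f(\theta)\le-1/8$.

*Submodularity.* The gradient of $\frac12|Pv|^2$ is $Pv$. If $\theta_i-x_i$ is not tied with another entry of $\theta-x$ and has position $j$ in decreasing order, then
$$\partial_ig_\theta(x)=x_i-(Pv)_j+\bar\theta/m.$$
Increasing another coordinate of $x$ can only increase $v$ and decrease $j$. Both changes can only increase $(Pv)_j$. Integrating in $x_i$ shows that $g_\theta$ has decreasing differences, so it is submodular.

*Size of the perturbation.* We may assume $\bar x=0$ and $|x_i|\le1$. Let $v'=\theta^\downarrow-(\theta-x)^\downarrow$, and let $S\ge0$ be its largest partial sum. The vector $v'$ sums to zero and is nondecreasing on its first $\lceil m/4\rceil$ entries and on its last $\lceil m/4\rceil$ entries. Hence all entries of $Pv'$ lie in $[-4S/m,4S/m]$. Since $P$ is nonexpansive,
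$$0\le f(x)-g_\theta(x)\le(1+4S)^2/2m.$$
It remains to prove $\|S\|_4\le C$. We may do so before conditioning, and we may assume $x\ne0$.

The sum of the $j$ largest entries of $y$ is $\min_s[js+\sum_i(y_i-s)_+]$. Therefore
$$S\le\sup_s\Xi(s),\qquad\Xi(s):=\sum_i\big[(\theta_i-s)_+-(\theta_i-x_i-s)_+\big].$$
Outside $[0,1]$ we have $\Xi\le0$.

On $[0,1]$, the function $\psi(s)=\mathbb E(\theta_1-s)_+$ linearly interpolates $Q(s)=(s-1)(s-4)/8$ at the grid points. Thus $\psi\le Q+1/(32q^2)$ on $[0,1]$. Also $\psi\ge Q$ on $[-1,2]$. Using $\bar x=0$, we get
$$\mathbb E\,\Xi(s)=\sum_i[\psi(s)-\psi(s+x_i)]\le\tfrac1{32}-\tfrac18|x|^2\qquad(0\le s\le1).$$

Next, $\Xi(s)=\int_0^1\sum_ix_i\mathbf 1[\theta_i-tx_i>s]\,dt$. For fixed $t$, symmetrize and sort the numbers $\theta_i-tx_i$. The supremum over $s$ becomes a maximal partial sum of the $x_i$ with independent signs. The inequalities of Doob and Khintchine then give $\|Z\|_8\le C|x|$ for $Z=\sup_s|\Xi(s)-\mathbb E\Xi(s)|$. Finally,
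$$S\le\tfrac1{32}+(Z-|x|^2/8)_+\le\tfrac1{32}+2Z^2/|x|^2,$$
so $\|S\|_4\le C$. $\square$

*Proof of Theorem 4.* We use Gaussian noise.

**Step 1: independent groups.** Perturb the center $p$ of Definition 3 so that its coordinates have distinct fractional parts. It remains a valid center with $2b$ in place of $b$.

In both cases of the theorem, we find sets $S_1,\dots,S_m$ of equal size at mutual distance at least $r$, and a number $t_0$, with the following property. Each sum $\sum_{i\in S_l}\lfloor p_i+t\rfloor$ increases by at least $q=\lceil\sqrt m\rceil$ as $t$ runs through $[t_0,t_0+r/2b]$.

In case (i), this is the hypothesis. In case (ii), take $r=1$. By averaging, some interval of length $1/2b$ contains a jump of at least $n/2b$ coordinates. These supply $m$ groups of size $q$, with $m=\lfloor c(d/b)^{2/3}\rfloor$.

**Step 2: embedding.** Suppose first that $m\ge C$. Define
$$u_l(x)=\frac1q\sum_{i\in S_l}\big(x_i-\lfloor p_i+t_0\rfloor\big).$$
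Let $\mathcal X'$ consist of the $x\in\mathcal X$ such that $\max_lu_l(x)-\min_lu_l(x)\le1$ and each $x|_{S_l}$ lies in the chain $\{\lfloor p+t\mathbf 1\rfloor|_{S_l}:t\in\mathbb R\}$.

This is an $L^\natural$-convex set. On it, $u$ preserves joins and meets, and maps translations along $\mathbf 1$ to translations along $\mathbf 1$. Hence $f\circ u$ and $g_\theta\circ u$ from Lemma 6 are $L^\natural$-convex on $\mathcal X'$.

Every $\theta$ lies in the image of $u$. Indeed, choose $t_l\in[t_0,t_0+r/2b]$ at which group $l$ has made $q\theta_l$ jumps. The function equal to $t_l$ on $S_l$ is $(1/2b)$-Lipschitz for $\gamma$, and extends to a function $v$ on $V$ with the same constant. Then $\lfloor p+v\rfloor\in\mathcal X'$ has image $\theta$.

Extend all these functions to $\mathcal X$ by Lemma 1, with a common $\Lambda$, and multiply by $32\epsilon$. We obtain $L^\natural$-convex functions, again written $f$ and $g_\theta$, with
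$$f\ge0,\qquad\min g_\theta\le-4\epsilon,\qquad\|g_\theta(x)-f(x)\|_2\le C\epsilon/m\quad\forall x\in\mathcal X.$$

**Step 3: change of measure.** By Chebyshev's inequality, each fixed point is $\epsilon$-optimal for $g_\theta$ with probability at most $1/2$. Consider a PAC algorithm, and let $E_\theta$ be the event that its output is not $\epsilon$-optimal for $g_\theta$. Then $\mathbb P_{g_\theta}[E_\theta]\le\delta$, while the average of $\mathbb P_f[E_\theta]$ over $\theta$ is at least $1/2$.

Let $N_x$ count the evaluations at $x$. Lemma 1 of Kaufmann, Cappé & Garivier (2016) gives
$$\sum_x\mathbb E_f[N_x]\frac{(g_\theta(x)-f(x))^2}{2\sigma^2}\ge\operatorname{kl}\big(\mathbb P_f[E_\theta],\mathbb P_{g_\theta}[E_\theta]\big)\ge\mathbb P_f[E_\theta]\log\frac1\delta-\log2,$$
where $\operatorname{kl}$ is the binary relative entropy. Averaging over $\theta$ and using $\delta\le1/16$ proves the bound.

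If $m<C$, it suffices to show $T\ge c\sigma^2\epsilon^{-2}\log(1/\delta)$. Apply the same inequality to the two functions $\pm3\epsilon(x_1-\min_{\mathcal X}x_1)/\gamma(0,1)$. Their $\epsilon$-optimal sets are disjoint, and they differ by at most $6\epsilon$ at each point. $\square$

### D.2 Proof of Theorem 5

Put $F=\sqrt\kappa$ and $\ell=4\log_2(2n)$, and let $B(i,r)$ denote closed $\gamma$-balls. Let $r_i$ be the least $r\in\{1,2,4,\dots\}$ with $r|B(i,r)|\ge F$. Then $r_i\le2F\le2\sqrt n$. Put $\Sigma=\sum_ir_i$.

Process the coordinates in increasing order of $r_i$. Starting from the empty set, add $i$ to $A'$ whenever $\gamma(i,A')>4r_i$. At the end, $\sum_i\gamma(i,A')\le4\Sigma$, and the balls $B(i,r_i)$, $i\in A'$, are disjoint.

Every $j$ in such a ball has $r_j\ge r_i$. Otherwise $j$ was processed earlier, and $i$ was already within $r_i+4r_j\le3r_i$ of $A'$. It follows that $F|A'|\le\Sigma$. Definition 2 now gives $\kappa\le\Sigma/F+(4\Sigma)^{2/3}$, so $\Sigma\ge\kappa^{3/2}/12$.

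Hence some value $r$ satisfies
$$r|W|\ge\kappa^{3/2}/12\ell,\qquad W:=\{i:r_i=r\}.$$
If $r<2b\ell$, then $n\ge\kappa^{3/2}/(24b\ell^2)$, and Theorem 4(ii) finishes the proof.

Suppose $r\ge2b\ell$. Choose a remaining point $i\in W$. Take the least $j\ge0$ such that $B(i,(j+1)r/\ell)$ contains at most twice as many remaining points of $W$ as $B(i,jr/\ell)$. Keep the remaining points of the smaller ball as a piece, remove those of the larger ball, and repeat.

The pieces cover at least half of $W$ and have mutual distance more than $r/\ell$. Since $j\le\log_2n$, each piece lies in some $B(i,r/2)$ with $i\in W$. By the minimality of $r_i$, it has fewer than $2F/r$ points.

Let $s=\lceil4b\ell F/r\rceil\le8b\ell F/r$. Merge the pieces greedily into groups of size between $s$ and $2s$, and trim each group to size $s$. This produces at least
$$\frac{|W|}{4s}-1\ge\frac{\kappa}{384\,b\ell^2}-1$$
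groups at mutual distance more than $r/\ell$. Keep at most $\kappa$ of them, and let $m$ be their number. Then $s\lfloor r/(2b\ell)\rfloor\ge F\ge\sqrt m$, so Theorem 4(i) gives the claim. If $\kappa/(b\ell^2)$ is bounded by a constant, the two-function bound at the end of Appendix D.1 suffices. $\square$
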